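# Disjoint reachability in sequence-heap separation logic and its undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell in sequence-heap separation logic may hold several pointers. A separating conjunction of reachability atoms therefore asserts disjoint paths in a directed graph. We ask whether one can decide what follows from two such assertions about the same heap, and we prove that one cannot. Entailments $\varphi_0\land\varphi_1\vDash\psi_1\lor\dots\lor\psi_m$ between separating conjunctions of reachability atoms are undecidable, even on heaps with at most two pointers per cell. With points-to atoms and disequalities in the premises, one conclusion suffices on unrestricted heaps. The problem with reachability atoms alone is decidable for one premise, and on acyclic heaps. The underlying theorem is about unlabelled digraphs: it is undecidable whether some digraph routes two given sets of terminal pairs by vertex-disjoint paths and routes no set from a given list. Hence no computable function of $k$ bounds the size, or even the treewidth, needed to reproduce the disjoint-paths behaviour of a digraph with $k$ terminals.

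## I. Introduction

Separation logic [2] describes a list segment by a predicate $\mathtt{ls}(x,y)$, and two disjoint segments by $\mathtt{ls}(x_1,y_1)*\mathtt{ls}(x_2,y_2)$. Many decision procedures are built on such formulae.

Cao, Zhang, Jin, Cao and Wang [1] introduced sequence-heap separation logic (SeqSL), in which a cell stores a sequence. To illustrate its expressiveness they define a predicate $\mathtt{reach}(x,y)$ for graphs of arbitrary out-degree. Their decidability and undecidability theorems concern fragments without this predicate.

We treat $\mathtt{reach}$ as an atom and ask what follows from several disjointness assertions about one heap. For example,

$$\mathtt{reach}(x_1,y_1)\land\mathtt{reach}(x_2,y_2)\ \vDash\ \bigl(\mathtt{reach}(x_1,y_1)*\mathtt{reach}(x_2,y_2)\bigr)\lor\mathtt{reach}(x_1,y_2)$$

is valid, since two paths either are disjoint or allow a change from one to the other.

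Entailments of this kind have no quantifiers, no separating implication and no Boolean connective below $*$. They cannot read data or distinguish pointer fields. They cannot even distinguish an edge from a long path. Nevertheless **they are undecidable with two premises** (Theorem 5.1). The valid ones are not recursively enumerable, so they have no effective, sound and complete proof system.

The proof also answers a question about graphs. A digraph with $k$ terminals determines which sets of terminal pairs can be joined by disjoint paths. There are finitely many possibilities, so each has a representative of size at most some $f(k)$. We show that **no such $f$ is computable** (Corollary 5.1).

Section II fixes the graph terminology, and Section III relates it to SeqSL. Section IV treats the two decidable cases. Section V proves the undecidability results, and Section VI concludes. Two arguments about gadgets are in the Appendix.

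**Related work.** Entailment between symbolic heaps with list segments is in polynomial time [3]. With one pointer per cell, the quantifier-free logic with $*$, Boolean connectives and reachability is PSPACE-complete, and adding separating implication makes it undecidable [4]. Formulae with guarded negation over singly-linked, doubly-linked and nested lists have small models [5]. Entailment is undecidable when arbitrary inductive definitions are part of the input [6]. Our theorem uses one fixed predicate.

The closest undecidability result known to us is that of Figueira and Romero [7], for containment of conjunctive regular path queries under atom-injective semantics. They also reduce from Post's correspondence problem by controlling how simple paths intersect. Their queries use edge labels and regular expressions. Most of our work goes into doing without them.

For digraphs in which the pairing of terminals is not prescribed, $O(k^3)$ vertices suffice to preserve the routing behaviour, by the cut-covering theorem of Kratsch and Wahlström [8]. For undirected graphs with prescribed pairings, the irrelevant-vertex theorem gives an equivalent graph of computably bounded treewidth [9], [10]; see [11] for recent bounds. Corollary 5.1 rules out a common extension of these two facts. Our basic gadget is the switch that Fortune, Hopcroft and Wyllie [12] used to prove the directed two-paths problem NP-complete.

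Table I places our results beside the nearest fragments.

**Table I. Decidability of fragments with reachability**

| Fragment | Heaps | Status |
|---|---|---|
| $*$, Boolean connectives, reachability | one pointer per cell | decidable [4] |
| the same with separating implication | one pointer per cell | undecidable [4] |
| $\varphi\vDash\bigvee_i\psi_i$ | all | decidable (Theorem 4.1) |
| $\bigwedge_j\varphi_j\vDash\bigvee_i\psi_i$ | acyclic | decidable (Theorem 4.1) |
| $\varphi_0\land\varphi_1\vDash\bigvee_i\psi_i$ | all, or out-degree at most 2 | undecidable (Theorem 5.1) |

## II. Preliminaries

Graphs are finite and directed. Paths are directed and simple, and *disjoint* means vertex-disjoint. Treewidth refers to the underlying undirected graph.

**Definition 2.1 (Networks and patterns).** A *network* is a graph with two disjoint sets of named *terminals*: *sources*, of in-degree 0, and *sinks*, of out-degree 0. A *pattern* is a set of (source, sink) pairs in which no terminal occurs twice. A *linkage* for a pattern consists of pairwise disjoint paths, one joining each pair. The network *routes* the pattern if such a linkage exists. Two networks with the same terminals are *equivalent* if they route the same patterns.

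A terminal is never an internal vertex of a path. We use two published results.

**Fact 2.1 (Post [13]).** Given morphisms $\mu,\nu:J^+\to\Delta^+$ on finite alphabets, it is undecidable, and indeed $\Sigma^0_1$-complete, whether $\mu(w)=\nu(w)$ for some $w\in J^+$. We call this problem PCP.

**Fact 2.2 (Courcelle [14]).** Given $k$ and a monadic second-order sentence about graphs with named vertices, it is decidable whether the sentence has a finite model of treewidth at most $k$.

## III. Reachability in sequence-heap separation logic

### A. Definition of the fragment

A model consists of an assignment to the variables and a heap $h$. The heap is a finite partial map from an infinite set of locations to finite sequences. The formula $x\mapsto t$ describes the single cell $x$ with content $t$, and $x\hookrightarrow t$ abbreviates $x\mapsto t*\mathbf{true}$. The formula $\varphi*\psi$ holds if the heap splits into two parts satisfying $\varphi$ and $\psi$. Equalities and disequalities do not constrain the heap.

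The symbol $\#$ separates pointers from data. Following [1], put

$$
\begin{aligned}
x\leadsto y&\ \triangleq\ \exists\alpha\exists\beta\exists\gamma.\ x\hookrightarrow\alpha\circ y\circ\beta\circ\#\circ\gamma,\\
\mathtt{reach}^0(x,y)&\ \triangleq\ x=y,\\
\mathtt{reach}^{n+1}(x,y)&\ \triangleq\ \exists z.\ (x\leadsto z)*\mathtt{reach}^n(z,y).
\end{aligned}
$$

The atom $\mathtt{reach}(x,y)$ holds if $\mathtt{reach}^n(x,y)$ holds for some $n\ge0$.

**Definition 3.1 (Linkage formulae).** A *linkage formula* has the form $\mathtt{reach}(x_1,y_1)*\dots*\mathtt{reach}(x_n,y_n)$, where $n\ge1$ and the arguments are program variables.

### B. Expressiveness of the fragment

Let $G_h$ be the graph of the relation $\leadsto$ in $h$, with the values of the variables under consideration included as named vertices. We call $h$ *acyclic* if $G_h$ is, and we use *out-degree* in the same way. Every graph is some $G_h$: store at each vertex its out-neighbours, followed by $\#$.

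**Lemma 3.1.** The formula of Definition 3.1 holds if and only if $G_h$ has paths from $x_i$ to $y_i$, $1\le i\le n$, that are pairwise disjoint once their last vertices are removed.

*Proof.* Unfolding an atom gives a walk $v_0\dots v_r$ in which $v_0,\dots,v_{r-1}$ are distinct cells of that atom's part of the heap. Stopping at the first visit to $v_r$ gives a path. Conversely, give each atom the cells of its path other than the last. The remaining cells can be given to any atom, since $\mathtt{reach}^0$ does not constrain the heap. $\square$

In particular, a false linkage formula stays false when edges are deleted.

## IV. Decidable fragments

The next theorem shows that undecidability needs both a second premise and cycles. Its proof uses standard methods.

**Theorem 4.1 (Decidable cases).** For linkage formulae $\varphi,\varphi_j,\psi_i$, the following problems are decidable:

1. validity of $\varphi\vDash\bigvee_i\psi_i$ over all heaps;
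2. validity of $\bigwedge_j\varphi_j\vDash\bigvee_i\psi_i$ over acyclic heaps.

*Proof.* In a countermodel, choose paths witnessing the premises. Delete everything except these paths and the named vertices. The result is still a countermodel.

(1) Each unnamed vertex $v$ is now internal to exactly one chosen path, so its only edges are $x\to v\to y$. Replace them by $x\to y$. The premise stays true. No conclusion becomes true: at most one of its paths could leave $x$, and we could reinsert $v$ in that path. Hence some countermodel has only named vertices, and there are finitely many candidates.

(2) Let $k$ be the number of atoms in the premises. In a topological order $v_1,\dots,v_n$, each chosen path crosses each cut at most once. Let the $i$-th bag consist of $v_i$ and the earlier vertices with an edge to some $v_j$, $j\ge i$. These bags form a path decomposition of width at most $k$. Acyclicity and the condition of Lemma 3.1 are monadic second-order, so Fact 2.2 applies. $\square$

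## V. Undecidable fragments

**Theorem 5.1 (Two premises).** Validity of $\varphi_0\land\varphi_1\vDash\psi_1\lor\dots\lor\psi_m$, where all $\varphi_j$ and $\psi_i$ are linkage formulae, is $\Pi^0_1$-complete. This holds over all heaps, and over heaps of out-degree at most 2.

**Theorem 5.2 (One conclusion).** Validity of $\varphi_0\land\varphi_1\vDash\psi$ over all heaps is undecidable, where $\psi$ is a linkage formula and $\varphi_0,\varphi_1$ are separating conjunctions of atoms $\mathtt{reach}(x,y)$, $x\mapsto t$ and $x\ne y$.

Both follow from a theorem on networks.

**Theorem 5.3 (Realizability of patterns).** From an instance of PCP one can compute terminals, patterns $P_0,P_1$ and a finite set $\mathcal N$ of nonempty patterns such that the following are equivalent:

1. the instance has a solution;
2. some network routes $P_0$ and $P_1$ and no member of $\mathcal N$;
3. some network with all in- and out-degrees at most 2 does so.

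The difficulty is that the linkages for $P_0$ and $P_1$ may intersect arbitrarily, while every pattern that we forbid must be unroutable in the intended network. We proceed in three steps.

1. We put switches on the edges of two families of crossing paths.
2. We forbid patterns so that, in every network, the two families cross according to prescribed local rules.
3. We forbid two more patterns, which force two paths to cross a bundle of other paths in the same order.

### A. Weaves and gates

**Definition 5.1 (Schemes and weaves).** A *scheme* has two disjoint finite sets $I_0,I_1$ of *threads*, called its *sides*. Each $p\in I_\sigma$ has a set of *moves* $(u,v)$, where

$$u\in I_{1-\sigma}\cup\{\vdash\},\qquad v\in I_{1-\sigma}\cup\{\dashv\},\qquad u\ne v.$$

A word $w$ over $I_{1-\sigma}$ is *legal for $p$* if every two consecutive symbols of ${\vdash}w{\dashv}$ form a move of $p$. A *colour* is a triple $(p,u,v)$ in which $(u,v)$ is a move of $p$.

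A *weave* $W$ is a union of paths $W_p$, one per thread, from a source $s_p$ to a sink $t_p$. The terminals are distinct. Every other vertex lies on exactly two of the paths, one from each side. The sequence of threads that $W_p$ crosses must be legal for $p$. Each edge of $W_p$ thus has a colour $(p,u,v)$.

**Definition 5.2 (Gates).** A *gate* with $n\ge0$ switches has sources $a,b,c$, sinks $a',b',c'$, and vertices $A_0,\dots,A_n,B_0,\dots,B_n$. It has the edges

$$a\to A_0,\qquad A_n\to a',\qquad b\to B_n,\qquad B_0\to b'.$$

Switch $r$, for $1\le r\le n$, is a separate cycle $0\to1\to2\to3\to4\to5\to0$ with the additional edges

$$A_{r-1}\to0,3,\qquad 1,4\to A_r,\qquad B_r\to2,5,\qquad 0,3\to B_{r-1}.$$

We also add the edges needed for the *bar*, the path that runs from $c$ through $4\to5$ in each switch in turn and ends at $c'$. The gate is attached to the rest of a network only by one edge entering vertex 1, and one edge leaving vertex 2, of each switch.

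A path from $a$ to $a'$ and a path from $b$ to $b'$ can pass switch $r$ in either of two ways.

| State | First path | Second path | Unused vertices |
|---|---|---|---|
| open | $A_{r-1},3,4,A_r$ | $B_r,5,0,B_{r-1}$ | $1,2$ |
| closed | $A_{r-1},0,1,A_r$ | $B_r,2,3,B_{r-1}$ | $4,5$ |

The next lemma is essentially the switch lemma of [12]. The Appendix gives a proof.

**Lemma 5.1.** Let $U,V$ be disjoint source-to-sink paths in a network containing a gate. Suppose that $U$ starts at $a$ and $V$ ends at $b'$. Then $U$ ends at $a'$, $V$ starts at $b$, both stay in the gate, and every switch is open or closed.

Let $R$ be a source-to-sink path disjoint from both. If $R$ enters a switch at 1, it continues to 2 and leaves the gate. If $R$ starts at $c$, it is the bar, and $U,V,R$ cover all vertices of the gate.

Fix a scheme. To each colour $\kappa=(p,u,v)$ we assign two gates, $(\kappa,1)$ and $(\kappa,2)$. We say that they belong to $p$ and to the side of $p$. Our terminals are all $s_p,t_p$ and the six terminals of each gate $g$. Put

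$$\mathrm{ctl}(g)=\{(a_g,a'_g),(b_g,b'_g)\},\qquad \mathrm{bar}(g)=(c_g,c'_g).$$

For a weave $W$, the network $G(W)$ is obtained as follows. Each edge $x\to y$ of colour $\kappa$ receives a switch of its own in $(\kappa,1)$ and another in $(\kappa,2)$. It is replaced by a path from $x$ through $1\to2$ of the first switch, then through $1\to2$ of the second, to $y$. All in- and out-degrees of $G(W)$ are at most 2.

### B. Required and forbidden patterns

For $\sigma\in\{0,1\}$ define

$$P_\sigma=\{(s_p,t_p):p\in I_\sigma\}\ \cup\ \bigcup_g\mathrm{ctl}(g)\ \cup\ \{\mathrm{bar}(g):g\text{ on side }1-\sigma\}.$$

The *$\sigma$-items* are the pairs of $P_\sigma$ and the single terminals $s_q,t_q$ with $q\in I_{1-\sigma}$. We write $\mathrm{src}(i)$ and $\mathrm{snk}(i)$ for the source and sink of an item $i$, when it has them. The items are partitioned into *$\sigma$-parts*:

- a *thread part* $[p]$ for each $p\in I_\sigma$, containing $(s_p,t_p)$ and the pairs of $\mathrm{ctl}(g)$ for all gates $g$ of $p$;
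- a *gate part* $[g]$ for each gate $g$ on side $1-\sigma$, containing its three pairs;
- singletons $[s_q]$ and $[t_q]$ for each $q\in I_{1-\sigma}$.

Let $H_\sigma$ be the graph on the $\sigma$-parts that has, for each colour $\kappa=(q,u,v)$ with $q\in I_{1-\sigma}$, the edges

$$[u]\to[(\kappa,1)]\to[(\kappa,2)]\to[v].$$

Here $[\vdash]$ means $[s_q]$ and $[\dashv]$ means $[t_q]$. Since $u\ne v$ in every move,

$$\text{every cycle of }H_\sigma\text{ contains at least four gate parts.}\tag{1}$$

For $p\in I_\sigma$, let $Q_p\subseteq P_\sigma$ consist of $\mathrm{ctl}(g)$ for the gates $g$ of $p$, together with all three pairs of every gate on side $1-\sigma$. We forbid every pattern of the following forms.

- **(N1)** $(P_\sigma\setminus\{i,j\})\cup\{(\mathrm{src}(i),\mathrm{snk}(j))\}$, where the $\sigma$-items $i,j$ lie in different parts and $H_\sigma$ has no edge from the part of $i$ to the part of $j$.
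- **(N2)** $\{(a_g,t),(s,b'_g)\}$, consisting of two pairs and different from $\mathrm{ctl}(g)$.
- **(N3)** $\mathrm{ctl}(g)\cup\{(c_g,t)\}$ with $t\ne c'_g$.
- **(N4)** $Q_p\cup\{(s_p,t)\}$ with $t\ne t_p$.

**Lemma 5.2.** For every weave $W$, the network $G(W)$ routes $P_0$ and $P_1$ and none of (N1)–(N4).

*Proof.* To route $P_\sigma$, open all switches on side $\sigma$ and follow the threads of that side. Close all other switches and follow their bars.

Lemma 5.1 excludes (N2) and (N3). In a linkage for (N4), the gates of the side opposite to $p$ are completely covered. The path from $s_p$ can therefore leave a vertex of $W_p$ only into a gate of $p$, where Lemma 5.1 determines its course. So it follows $W_p$ to $t_p$, a contradiction.

For (N1), assign a region of $G(W)$ to each $\sigma$-part. The region of $[p]$ consists of the vertices of $W_p$ and of the gates of $p$. The region of $[g]$ is the gate $g$, and that of a singleton is its terminal. The regions partition the vertices. Every edge between two regions corresponds to an edge of $H_\sigma$.

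Suppose that the pattern for $i,j$ has a linkage. Call a part *intact* if it contains neither $i$ nor $j$. By Lemma 5.1, the region of an intact gate part is covered by its own three paths, so all other paths avoid it. By (1), deleting the intact gate parts makes $H_\sigma$ acyclic.

Let $[p]$ be an intact thread part. The path from $s_p$ to $t_p$ cannot leave the region of $[p]$, because it could not return. By Lemma 5.1 it follows $W_p$ and covers all vertices of $W_p$. Every edge entering the region ends at one of these vertices.

Thus the path from $\mathrm{src}(i)$ to $\mathrm{snk}(j)$ enters no intact gate or thread region. Nor can it pass through a terminal. It must therefore use an edge from the region containing $i$ to the region containing $j$, contrary to the choice of $i,j$. $\square$

### C. The structure of an arbitrary solution

Let $G$ be any network that routes $P_0$ and $P_1$ and none of (N1)–(N4). Fix linkages $\Lambda_0,\Lambda_1$ for $P_0,P_1$.

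Each $\sigma$-item has a path: its path in $\Lambda_\sigma$, or a one-vertex path if the item is a terminal. These paths are pairwise disjoint. A vertex *lies in* a $\sigma$-part if it is on the path of one of its items. For $p\in I_\sigma$, write $\Lambda(p)$ for the path of $(s_p,t_p)$ in $\Lambda_\sigma$.

The *$\sigma$-itinerary* of a path lists, in order, the $\sigma$-parts in which its vertices lie. The *trace* of a subpath of $\Lambda(q)$ lists, in order, the threads $p$ of the other side whose paths $\Lambda(p)$ it meets. In both lists, consecutive repetitions are removed.

**Lemma 5.3.** For each $\sigma\in\{0,1\}$:

- **(a)** The $\sigma$-itinerary of every path is a walk in $H_\sigma$.
- **(b)** For every gate $g$, the paths of $\Lambda_{1-\sigma}$ that join terminals of $g$ meet no $\sigma$-part other than the one containing $\mathrm{ctl}(g)$.
- **(c)** For $q\in I_{1-\sigma}$, the trace of $\Lambda(q)$ is legal for $q$. Moreover, suppose that a subpath of $\Lambda(q)$ begins and ends on thread paths of side $\sigma$ and has trace $u_1\dots u_n$. Then every gate part in its $\sigma$-itinerary has one of the colours $(q,u_r,u_{r+1})$.

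*Proof.* (a) Consider a subpath from a vertex $x$ on the path of item $i$ to a vertex $y$ on the path of item $j$. Suppose that $i,j$ lie in different parts and that the interior of the subpath meets no $\sigma$-part. Since $x$ has an outgoing edge, $\mathrm{src}(i)$ exists. Likewise $\mathrm{snk}(j)$ exists.

Follow the path of $i$ to $x$, the subpath to $y$, and the path of $j$ to its end. The result is disjoint from all other item paths. Since (N1) is not routed, $H_\sigma$ has the required edge.

(b) Let $Z$ be the $\sigma$-part containing $\mathrm{ctl}(g)$. Call a vertex *foreign* if it lies in another $\sigma$-part. Let $U,V\in\Lambda_{1-\sigma}$ be the paths for $(a_g,a'_g)$ and $(b_g,b'_g)$. Their ends lie in $Z$.

If $U$ has a foreign vertex, let the first one be on the path of item $j$. Obtain $U'$ by following $U$ to this vertex and then the path of $j$ to its sink. Otherwise put $U'=U$.

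If $V$ has a foreign vertex, let the last one be on the path of item $i$. Obtain $V'$ by following the path of $i$ from its source to this vertex and then $V$ to its end. Otherwise put $V'=V$.

When both $i$ and $j$ exist, (a) gives edges from the part of $i$ to $Z$ and from $Z$ to the part of $j$. By (1), $H_\sigma$ has no cycle of length two, so $i\ne j$. The new portions of $U',V'$ are entirely foreign, and their other vertices are not. Hence $U',V'$ are disjoint in every case. If either was changed, they route a pattern (N2). So $U$ and $V$ have no foreign vertex.

Suppose that $\Lambda_{1-\sigma}$ also contains a path for $\mathrm{bar}(g)$, and that this path has a foreign vertex. At the first such vertex, divert it along the item path that it meets. The result is disjoint from $U,V$, and together they route (N3), a contradiction.

(c) Suppose that $\Lambda(q)$ meets a gate part $[g]$, where $g$ does not belong to $q$. Let the first such meeting be on the path of item $j$. By (b), the paths of $\Lambda_{1-\sigma}$ for $Q_q$ meet only thread parts and parts of gates of $q$. They therefore avoid the path of $j$. Diverting $\Lambda(q)$ along that path routes (N4), a contradiction.

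By (a), the itinerary of $\Lambda(q)$ now has the form

$$[s_q],\ \cdot,\ \cdot,\ [u_1],\ \cdot,\ \cdot,\ [u_2],\ \dots,\ [u_n],\ \cdot,\ \cdot,\ [t_q],$$

where each pair of dots stands for the two gates of the corresponding move of $q$.

By (b) with the sides exchanged, the paths of $\Lambda_\sigma$ that join terminals of gates of $u_r$ avoid $\Lambda(q)$. So $\Lambda(q)$ meets $[u_r]$ only on $\Lambda(u_r)$. Its trace is therefore $u_1\dots u_n$, which is legal. The assertion about subpaths follows from the same description of the itinerary. $\square$

We can now test for paths that use only specified colours. Let $K$ be a set of colours of side 0, and let $N$ be a pattern on terminals of threads of side 1. Define

$$N^K=N\ \cup\ \bigcup_g\mathrm{ctl}(g)\ \cup\ \{\mathrm{bar}(g):g\text{ on side }0,\text{ with colour outside }K\}.$$

A *$K$-segment* is a subpath of some $\Lambda(p)$, $p\in I_0$, that begins and ends on thread paths of side 1 and whose trace $u_1\dots u_n$ has $(p,u_r,u_{r+1})\in K$ for all $r<n$.

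**Lemma 5.4.**

- **(a)** If $G(W)$ routes $N^K$, then $W$ has a linkage for $N$ that uses only edges of side 1 and edges with colours in $K$.
- **(b)** If $N$ has a linkage in the union of the $K$-segments and the paths $\Lambda(q)$, $q\in I_1$, then $G$ routes $N^K$.

*Proof.* (a) By Lemma 5.1, the paths for $N$ cross switches only along $1\to2$, and they avoid the gates whose bars are demanded. They therefore project to the required paths in $W$.

(b) For gates with colours in $K$, take the demanded paths from $\Lambda_0$, and call this family $\mathcal A$. For all other gates, take the demanded paths from $\Lambda_1$, and call this family $\mathcal B$.

The paths of $\mathcal A$ avoid the $K$-segments, since $\Lambda_0$ is a linkage. By Lemma 5.3(b), the only 1-parts they meet are those of their own gates. So they also avoid $\mathcal B$ and the thread paths of side 1.

The paths of $\mathcal B$ avoid the thread paths of side 1, since $\Lambda_1$ is a linkage. They avoid the $K$-segments by Lemma 5.3(b) for gates on side 1, and by Lemma 5.3(c) for gates on side 0.

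Hence $\mathcal A\cup\mathcal B$ extends the linkage for $N$ to one for $N^K$. $\square$

### D. The reduction

*Proof of Theorem 5.3.* Let $\mu,\nu:J^+\to\Delta^+$ be an instance of PCP, with $J\cap\Delta=\varnothing$. It has a solution exactly when the regular languages

$$\{j\,\mu(j):j\in J\}^+\qquad\text{and}\qquad\{j\,\nu(j):j\in J\}^+$$

contain two words, one from each, with equal projections to $J$ and equal projections to $\Delta$.

In each word, number every letter by its position modulo 3 among the letters of its own alphabet. Take finite automata without empty transitions for the two numbered languages. Let $\Sigma$ be the set of pairs of transitions, one from each automaton, that read the same numbered letter. Split $\Sigma$ into $\Sigma_1$ and $\Sigma_2$ according to whether that letter is in $J$ or in $\Delta$.

**The scheme.** Put

$$I_0=\Sigma,\qquad I_1=\{X,Y\}\cup\{\mathit{In}_k,L_k,M_k,\mathit{Out}_k:k=1,2\}.$$

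Choose the moves so that the legal words are as follows.

- For $X$: the words over $\Sigma$ whose first components form an accepting run.
- For $Y$: the words over $\Sigma$ whose second components form an accepting run.
- For $\mathit{In}_k,L_k,M_k,\mathit{Out}_k$: all words over $\Sigma_k$ without equal neighbours.
- For $p\in\Sigma_k$: the words of $(\mathit{In}_k\,L_k\,X\,Y\,M_k\,\mathit{Out}_k)^*$.

Each condition is determined by consecutive pairs and end letters. Neighbours in an accepting run differ in alphabet or in number, so no move $(u,u)$ is needed. The scheme has two properties.

- **(L1)** In the projection to $\Sigma_k$ of a word legal for $X$ or for $Y$, the numbers increase by 1 modulo 3.
- **(L2)** The PCP instance has a solution if and only if some word legal for $X$ and some word legal for $Y$ have equal projections to $\Sigma_1$ and equal projections to $\Sigma_2$.

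For the forward direction of (L2), take the two accepting runs given by a solution. Pair the transitions that read the $r$-th letter of $J$, for each $r$, and do the same for $\Delta$. For the converse, forget the transitions and the numbers.

Let $K_k$ consist of the colours $(p,u,v)$ such that $p\in\Sigma_k$ and $(u,v)$ is one of the five consecutive pairs of $\mathit{In}_k\,L_k\,X\,Y\,M_k\,\mathit{Out}_k$. Put

$$C_k=\{(s_{L_k},t_{M_k}),\ (s_{\mathit{In}_k},t_{\mathit{Out}_k})\}.$$

The set $\mathcal N$ consists of (N1)–(N4) and the two patterns $C_1^{K_1}$ and $C_2^{K_2}$. Condition 3 of the theorem trivially implies condition 2.

**Condition 1 implies condition 3.** Take words $w_X,w_Y$ as in (L2), with common projections $w_1,w_2$. For each position $r$ of $w_k$, create a row of six vertices $(k,r,z)$, with $z$ running through $\mathit{In}_k,L_k,X,Y,M_k,\mathit{Out}_k$.

A thread $p\in\Sigma_k$ traverses, one after another, the rows at which $w_k$ has the letter $p$. The threads $\mathit{In}_k,L_k,M_k,\mathit{Out}_k$ visit their vertices in increasing order of $r$. The thread $X$ visits its vertices in the order given by $w_X$, where $(k,r,X)$ corresponds to the $r$-th letter from $\Sigma_k$. The thread $Y$ does the same with $w_Y$. This defines a weave $W$.

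Keep only the edges of side 1 and those with colours in $K_k$. From the sources of $C_k$, only the six threads $\mathit{In}_k,\dots,\mathit{Out}_k$ can be reached. After suppressing the vertices of $X$ and $Y$ in rows of the other alphabet, these threads are the columns of a grid directed upwards and to the right.

Two disjoint paths from the bottom of this grid to the top keep their left-to-right order in every row. The pattern $C_k$ reverses that order, so it has no such linkage. By Lemmas 5.2 and 5.4(a), $G(W)$ satisfies condition 3.

**Condition 2 implies condition 1.** Let $G$ satisfy condition 2, and use the notation of Section V-C. Fix $k$, drop it from the names of threads, and identify each thread with its path.

By Lemma 5.3(c), the trace of each $p\in\Sigma_k$ is a power of $\mathit{In}\,L\,X\,Y\,M\,\mathit{Out}$. For each repetition, take the subpath from its last vertex on $\mathit{In}$ to its first vertex on $\mathit{Out}$, and call this subpath a *row*.

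The rows are pairwise disjoint $K_k$-segments. A row meets $\mathit{In}$ and $\mathit{Out}$ only at its ends. In between it meets $L,X,Y,M$, and all its visits to each of these precede all its visits to the next. Every vertex that $X$ or $Y$ shares with a thread of $\Sigma_k$ lies on a row. By Lemma 5.4(b),

$$C_k\text{ has no linkage in the union of the rows and the threads of side 1.}\tag{2}$$

For a row $R$, let $\ell(R)$ be the first vertex of $L$ that lies on $R$. Let $m(R)$ be the last vertex of $M$ that lies on $R$. Define two paths:

- $D(R)$ follows $L$ from its source to $\ell(R)$, then $R$ to $m(R)$, then $M$ to its sink.
- $E(R)$ follows $\mathit{In}$ from its source to $R$, then all of $R$, then $\mathit{Out}$ to its sink.

Suppose that $\ell(R)$ precedes $\ell(R')$ on $L$, while $m(R')$ precedes $m(R)$ on $M$. Then $D(R)$ and $E(R')$ are disjoint, contradicting (2). Hence $\ell$ and $m$ induce the same linear order $<$ on the rows.

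We claim that $X$ never skips a row in this order. Let $F$ be a subpath of $X$ from a row $R_1$ to a row $R_2$ whose interior avoids all rows. Suppose that a row $R$ lies strictly between $R_1$ and $R_2$.

*Case $R_1<R<R_2$.* Follow $L$ to $\ell(R_1)$, then $R_1$ to the start of $F$. Continue along $F$, along $R_2$ to $m(R_2)$, and along $M$ to its sink. The prefix of $L$ and the suffix of $M$ used here avoid $R$. So this path is disjoint from $E(R)$, contradicting (2).

*Case $R_2<R<R_1$.* Follow $E(R_1)$ to the start of $F$, then $F$, then the rest of $E(R_2)$. The portion of $R_1$ used here has no vertex of $M$, and it avoids the prefix of $L$ ending at $\ell(R)$. The portion of $R_2$ has no vertex of $L$, and it avoids the suffix of $M$ starting at $m(R)$. So this path is disjoint from $D(R)$, again contradicting (2).

This proves the claim. The same argument applies to $Y$.

Group the ordered rows into maximal blocks of consecutive rows that belong to the same thread. Let $u=u_1\dots u_n\in\Sigma_k^*$ list the threads of the blocks. Let $r_1,\dots,r_d$ list the blocks that $X$ visits, with consecutive repetitions removed. Every block occurs, since every row meets $X$. By the claim, $|r_{i+1}-r_i|=1$.

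The word $u_{r_1}\dots u_{r_d}$ has no equal neighbours, because the blocks are maximal. By (L1), neither does the projection to $\Sigma_k$ of the trace of $X$. Both words arise by removing consecutive repetitions from the sequence of threads of $\Sigma_k$ that $X$ meets. So they are equal.

By (L1), $u_{r_i}\ne u_{r_{i+2}}$, so the sequence $r_1,\dots,r_d$ never turns back. The projection is therefore $u$ or its reversal. The same holds for $Y$. If $n\ge2$, then $u$ and its reversal cannot both satisfy (L1). If $n\le1$, they are equal.

Thus the traces of $X$ and $Y$ have the same projection to $\Sigma_k$, for both values of $k$. These traces are legal by Lemma 5.3(c), so (L2) gives a solution. $\square$

**Corollary 5.1.** There is no computable function $f$ such that every network with $k$ terminals is equivalent to one of treewidth at most $f(k)$. In particular, there is no such bound on the number of vertices.

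*Proof.* Condition 2 of Theorem 5.3 asks for a model of a monadic second-order sentence that is invariant under equivalence of networks. With such an $f$, Fact 2.2 would decide it. $\square$

### E. From networks to heaps

Regard the terminals as program variables. For a nonempty pattern $N$, let $\langle N\rangle$ be the separating conjunction of the atoms $\mathtt{reach}(s,t)$ with $(s,t)\in N$.

*Proof of Theorem 5.1.* Take the premises $\langle P_0\rangle$ and $\langle P_1\rangle$. As conclusions take:

- $\langle N\rangle$ for every $N\in\mathcal N$;
- $\mathtt{reach}(z,s)$ for every source $s$ and every other terminal $z$;
- $\mathtt{reach}(t,z)$ for every sink $t$ and every other terminal $z$.

If the PCP instance has a solution, the network in condition 3 of Theorem 5.3 is a countermodel of out-degree at most 2, by Lemma 3.1.

Conversely, take any countermodel and choose paths witnessing both premises. The conclusions of the last two kinds are false. Hence the terminals have distinct values, and no terminal is internal to a chosen path. The union of the chosen paths is therefore a network that routes $P_0$ and $P_1$. It routes no member of $\mathcal N$, so the PCP instance has a solution.

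This proves $\Pi^0_1$-hardness for both classes of heaps. Membership holds because finite graphs can be enumerated and tested with Lemma 3.1. $\square$

Theorem 5.2 follows by merging the conclusions with one more chain of switches. The construction is in the Appendix.

## VI. Conclusion

For entailments between linkage formulae of SeqSL we have shown the following.

- One premise gives a decidable problem, as do arbitrarily many premises on acyclic heaps.
- Two premises give an undecidable problem, already for out-degree 2.

Behind the second result is the fact that digraphs have no computably small representatives for their disjoint-paths behaviour.

Two questions remain open here.

- Is realizability of patterns decidable for planar networks? Our construction does not preserve planarity.
- What is the exact complexity of the acyclic case?

## Appendix

*Proof of Lemma 5.1.* We follow $U$ forwards and $V$ backwards. Initially $A_0\in U$ and $B_0\in V$. Suppose that $A_{r-1}\in U$ and $B_{r-1}\in V$, with $r\le n$. The successor of $A_{r-1}$ on $U$ and the predecessor of $B_{r-1}$ on $V$ are the vertices 0 and 3 of switch $r$, in some order.

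Suppose that $U$ uses 0 and $V$ uses 3. Then four steps are forced.

1. The out-neighbours of 0 are 1 and $B_{r-1}$, so $U$ continues to 1.
2. The in-neighbours of 3 are 2 and $A_{r-1}$, so $V$ comes from 2.
3. The out-neighbours of 1 are 2 and $A_r$, so $U$ continues to $A_r$.
4. The in-neighbours of 2 are 1 and $B_r$, so $V$ comes from $B_r$.

The switch is then closed. The other case is obtained by adding 3 modulo 6, and it gives an open switch. By induction $A_n\in U$ and $B_n\in V$, so $U$ ends at $a'$ and $V$ starts at $b$.

If $R$ enters a switch at 1, that switch is open. Its only free vertices are 1 and 2, and all $A_r,B_r$ are occupied. So $R$ goes to 2 and leaves the gate.

If $R$ enters a switch at 4, that switch is closed. Then $R$ must go to 5 and take the next edge of the bar. A path starting at $c$ therefore follows the whole bar, and it covers the vertices that $U$ and $V$ leave free. $\square$

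*Proof of Theorem 5.2.* Let $\mathcal N=\{N_1,\dots,N_m\}$, and let $r$ be the largest size of its members. We build a graph $\mathit{Sel}$ on the old terminals, new sources $x_1,\dots,x_r$, new sinks $y_1,\dots,y_r$, and some auxiliary vertices.

For each $l\le m$ and $j\le r$, add edges labelled $l$ as follows, keeping parallel edges distinct. If $N_l$ has a $j$-th pair $(s,t)$, add $x_j\to s$ and $t\to y_j$. Otherwise add $x_j\to y_j$.

For every two of these edges with different labels, create a switch. Subdivide the two edges so that one passes through $1\to2$ and the other through $4\to5$. Join all the switches into a chain as in Definition 5.2, with new terminals $a,a',b,b'$ and without a bar. Put

$$C=\{(a,a'),(b,b')\}\cup\{(x_j,y_j):j\le r\}.$$

Let $G$ be a network that shares only its terminals with $\mathit{Sel}$. We claim that $G\cup\mathit{Sel}$ routes $C$ if and only if $G$ routes some $N_l$.

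The induction in the proof of Lemma 5.1 does not use the edges entering 1 or 4, or those leaving 2 or 5. So in a linkage for $C$, every new switch is open or closed. The paths from the $x_j$ therefore traverse whole subdivided edges, and all these edges have the same label $l$. Their portions in $G$ form a linkage for $N_l$. Conversely, a linkage for $N_l$ extends along the edges labelled $l$. These edges use at most one passage of each switch, so the paths for $(a,a')$ and $(b,b')$ can be added. This proves the claim.

Let $\delta$ be the separating conjunction of the atoms $v\mapsto v_1\circ\dots\circ v_d\circ\#$. Here $v$ ranges over the vertices of $\mathit{Sel}$ other than the old sources, and $v_1,\dots,v_d$ are the out-neighbours of $v$ in $\mathit{Sel}$. Let $\varphi_\sigma$ be the separating conjunction of:

- $\delta$ and $\langle P_\sigma\rangle$;
- $s\ne t$ for every $(s,t)\in P_\sigma$;
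- $s\mapsto\alpha_s$ for every old source $s$ not occurring in $P_\sigma$, where $\alpha_s$ is a sequence variable.

Put $\psi=\langle C\rangle$. If $G$ satisfies condition 2 of Theorem 5.3, then $G\cup\mathit{Sel}$ gives a countermodel, with $\alpha_s$ interpreted as the content of $s$.

Conversely, take a countermodel. In each premise, the atoms of $\delta$ own their cells. Every old source is owned by its points-to atom or, because of the disequalities, by the path that starts there. So all vertices of $\mathit{Sel}$ have distinct values, and none is internal to a path witnessing a premise.

The union of the witnessing paths is therefore a network $G$ that routes $P_0$ and $P_1$ and shares only its terminals with $\mathit{Sel}$. The heap graph contains $G\cup\mathit{Sel}$, and $\psi$ is false. By the claim, $G$ routes no member of $\mathcal N$. Thus a countermodel exists exactly when the PCP instance has a solution. $\square$
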